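# Scaling Latent Graph Search to Causal Looped Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Looped language models are causal, but the known logarithmic-depth constructions for directed reachability either drop the causal mask or pad the input. We show that neither is needed. One looped layer with causal softmax attention, RMSNorm and width $2n+2$ solves reachability on $n$ vertices in $1+\lfloor\log_2 D\rfloor$ loops, where $D$ is the largest finite distance. The input may consist of adjacency columns or of edges in any order. This settles the extension left open by the reachability theorem of the Ouro paper. At width $O(n\log n)$ we reduce the count to $\log_3 D+O(\log\log n)$ on adjacency columns, which recovers the leading constant of the fastest unmasked constructions. Finally, we determine the exact capacity of causal linear-attention transformers with nonnegative weights. With a bounded number of heads and any width, $L$ layers handle distance $2^L-1$, and on large graphs they fail at $2^L$.

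## 1 Introduction

A looped language model applies one set of weights repeatedly, and so gains depth without generating tokens. Zhu et al. [1] study what this depth provides through directed reachability, with part of the graph stored in the parameters and part given in the prompt. They construct a one-layer, single-head looped transformer of width $2n$ that succeeds after $1+\lceil\log_2 D\rceil$ loops.

Their construction assumes full attention, a Boolean threshold in place of normalization, and one token per adjacency column. They leave open whether it extends to causal attention and standard normalization. The mask is the main obstacle. Repeated squaring has each vertex read the state of the vertices it can reach, and these may occur later in the prompt. The generic remedy appends a copy of the input for every layer [6]. This leads to the question:

> **Can a causal looped transformer solve directed reachability in logarithmically many loops without padding its input?**

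It can. We let each token store both a set of vertices leading into it and a set of vertices leading out of it. Each stretch of a path is then represented by its *latest* token, which can see the whole stretch.

### Our Contribution

- **Causal reachability with no extra loops.** We replace full attention by causal attention and the threshold by RMSNorm, and we allow edge lists as well as adjacency columns. The cost is two coordinates, a start token and a query token (Theorem 2).
- **Tripling under the mask.** With a logarithmic factor more width, the leading term of the loop count falls from $\log_2D$ to $\log_3D\approx0.63\log_2D$ (Theorem 3).
- **An exact lower bound for nonnegative models.** Without a mask, the nonnegative-weight model of Ye et al. [2] has capacity $3^L$. We show that with a mask, on large directed graphs, the capacity is exactly $2^L-1$ (Theorem 4).

## 2 Related Works

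**Perspective 1: Path composition with full attention or padding.** Yehudai et al. [10] compute matrix powers from adjacency tokens at linear width. Sanford et al. [8, 9] obtain logarithmic-depth graph algorithms by simulating parallel computation. For undirected graphs, Ye et al. [2] reach distance $3^L$ with $L$ layers, and Yang et al. [3] attain this range with a looped block. Ma and Sojoudi [4] reach distance $1+2^{L-3}$ on directed edge lists. These graph constructions use unmasked attention. Merrill and Sabharwal [5] and Svete et al. [7] use cubic padding, and further padding converts unmasked attention to causal attention [6].

**Perspective 2: Reasoning under a causal mask.** In general the mask can force an exponential increase in depth for small models [13]. Continuous chain of thought solves directed reachability causally, but takes $O(D)$ steps [12]. Causal doubling is known for $k$-hop induction, where pointers lead backward in the prompt [8]. The closest result is by Qin et al. [11]. For a single shuffled chain of facts and abstract set-merging rules, they bound the range of $L$ masked layers between order $2^L$ and order $3^L$. On a general directed graph, merging overlapping sets loses the edge directions, so it does not decide reachability.

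**Techniques we borrow.** Pairs of in-sets and out-sets form a two-hop cover [14]. Assigning a path to its highest-ranked element is the principle behind directed elimination [15] and hierarchical hub labels [16]. Theorem 3 adapts the copy-per-layer device of [6] and the midpoint argument for alphabetic codes [17]. Linearizing softmax [18, 19] and neutralizing normalization with a large constant [20] are also known. Our contribution is the causal schedule that builds the labels, its acceleration, and the lower bound.

## 3 Understanding Latent Search under a Causal Mask

Let $G$ be the hidden graph and $G_{\rm ctx}$ the context graph. Let $k\ge1$ be least such that every reachable pair in $G+G_{\rm ctx}$ is joined by a path with at most $k$ context edges. Then $k\le\max\{1,D\}$.

**Theorem 1 (Informal).** *Consider one-layer looped transformers with causal softmax attention and RMSNorm, without padding, whose weights do not depend on $G_{\rm ctx}$.*

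1. *One head and width $2n+2$ suffice for reachability in $1+\lfloor\log_2k\rfloor$ loops, from adjacency columns or an edge list.*
2. *With multiple heads, width $O(n\log n)$ suffices for $\log_3k+O(\log\log n)$ loops, from adjacency columns.*

*For causal linear attention with nonnegative weights and boundedly many heads, $1+\lfloor\log_2k\rfloor$ is the best possible bound that depends on $k$ alone.*

| Method | Mask | Graphs | Extra tokens | Width | Sequential steps $L$ |
|---|---|---|---|---|---|
| Zhu et al. [1] | none | directed | 0 | $2n$ | $1+\lceil\log_2D\rceil$ |
| Ye et al. [2] | none | undirected | 0 | $2^{L+1}n$ | $\lceil\log_3D\rceil$ |
| Ma and Sojoudi [4] | none | directed | $O(1)$ | $O(n)$ | $\log_2D+O(1)$ |
| Padding [5, 6] | causal | directed | $\mathrm{poly}(n)$ | $O(1)$ | $O(\log n)$ |
| Continuous CoT [12] | causal | directed | $O(D)$ | $O(n)$ | $O(D)$ |
| **Theorem 2** | causal | directed | 2 | $2n+2$ | $1+\lfloor\log_2k\rfloor$ |
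| **Theorem 3** | causal | directed | 2 | $O(n\log n)$ | $\log_3k+O(\log\log n)$ |

Appendix A contains the formal statements and proofs. The change from $D$ to $k$ comes simply from storing the transitive closure of $G$ in the weights. The substance of the results is their treatment of the mask.

## 4 Conclusion

Logarithmic-depth latent search survives causal attention, standard normalization and an arbitrary ordering of the facts. For nonnegative models with boundedly many heads, the mask lowers the growth of the range from tripling to doubling. Additional heads recover tripling at near-linear width, up to $O(\log\log n)$ loops. We leave open a loop lower bound for unrestricted softmax transformers of linear width, and the least width needed for edge lists.

## A Theory: latent search with causal loops

### A.1 Setting

**Definition 1 (Reachability with a hidden graph, after [1]).** Let $G$ and $G_{\rm ctx}$ be directed graphs on $\mathcal V=\{1,\dots,n\}$, and let $G+G_{\rm ctx}$ be their union. The query $(s,t)$ asks whether the union has a path from $s$ to $t$, possibly of length zero. The largest finite distance in the union is $D$, and $k$ is as in Section 3.

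For $X\subseteq\mathcal V$, let $X^+$ be the set of vertices reachable from $X$ in the hidden graph $G$. Let $X^-$ be the set of vertices that reach $X$ in $G$. Both contain $X$.

**Transformer architecture.** Tokens are columns in $\mathbb R^d$, indexed from $0$. Normalization acts on each column as $\mathrm{RMS}(h)=\gamma h/\sqrt{\|h\|_2^2/d}$. Attention is causal, with heads indexed by $a$:
$$
\mathrm{Attn}(H)_j=\sum_a\frac{\sum_{m\le j}\exp(h_m^\top K_a^\top Q_ah_j)\,O_ah_m}{\sum_{m\le j}\exp(h_m^\top K_a^\top Q_ah_j)}.
$$
The *dimension* of head $a$ is the larger of the ranks of $K_a^\top Q_a$ and $O_a$. Every loop applies the same block:
$$
H_{\ell+\frac12}=H_\ell+\mathrm{Attn}(\mathrm{RMS}(H_\ell)),\qquad
H_{\ell+1}=H_{\ell+\frac12}+W_2\,\mathrm{ReLU}\big(W_1\mathrm{RMS}(H_{\ell+\frac12})\big).
$$

**Input format.** A *fact* is a pair $(B,F)$ of vertex sets and asserts all edges in $B\times F$. The graph $G_{\rm ctx}$ consists of the asserted edges. Two cases are of interest:

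- An edge $x\to y$ is the fact $(\{x\},\{y\})$.
- The adjacency column of $x$, as in [1], is $(\{x\},\{x\}\cup\{y:x\to y\})$, placed at position $x$.

The prompt consists of a start token at position $0$, the facts, and the query token $(\{s\},\{s\})$. At most $T$ tokens follow the start token. Some query token is necessary, since under the mask the column of $s$ cannot see later columns.

Identifying sets with indicator vectors, we embed $(B,F)$ as $(B,F,0,\Lambda)$ and the start token as $(0,0,1,\Lambda)$, for a constant $\Lambda$. The model answers yes to $(s,t)$ when coordinate $t$ of the query token's $F$ part exceeds $1/2$.

### A.2 Doubling at width $2n+2$

**Theorem 2 (Causal loops solve reachability).** *For all $n$, $T$ and $G$ there is a block of width $2n+2$ that, on every prompt, answers $(s,t)$ correctly for all $t$ after any number*
$$L\ge1+\lfloor\log_2k\rfloor$$
*of loops. The block can have either three heads and $8n$ hidden MLP units, or one head and $\mathrm{poly}(n,T)$ hidden units. It needs no positional encoding, and $O(\log(2nT))$ bits of precision suffice.*

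The block implements a rule on labels, which we state in enough generality for Theorem 3. Each token holds some *registers*. A register $u$ has a fixed universe $U_u\subseteq\mathcal V$ and stores two sets $B_u,F_u\subseteq U_u$. It is *full* if $U_u=\mathcal V$. We say that $u$ *sees* $v$, written $v\preceq u$, if $v$ lies in the same token or an earlier one. One loop updates all registers simultaneously:
$$
\begin{aligned}
F_u&\leftarrow F_u\cup\bigcup_{v\preceq u:\;F_u^+\cap B_v\ne\emptyset}\big(F_v^+\cap U_u\big),\\
B_u&\leftarrow B_u\cup\bigcup_{v\preceq u:\;F_v^+\cap B_u\ne\emptyset}\big(B_v^-\cap U_u\big).
\end{aligned}\tag{1}
$$
We write $B_u^\ell,F_u^\ell$ for the sets at time $\ell$, that is, after $\ell$ loops. They grow with $\ell$.

**Lemma 1 (Soundness).** *Suppose that in every register, each vertex of $B_u$ reaches each vertex of $F_u$ in $G+G_{\rm ctx}$. Then (1) preserves this property.*

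*Proof.* Let $y$ enter $F_u$ through $v$. Some vertex of the old $F_u$ reaches a vertex of $B_v$. That vertex reaches all of $F_v$, and hence $y$. Symmetrically, each new vertex of $B_u$ reaches some vertex of the old $B_u$. Concatenating these paths with those from the old $B_u$ to the old $F_u$ proves the lemma. ∎

**Lemma 2 (Implementation).** *Let $M_a,V_a\in\{0,1\}^{w\times w}$ for $1\le a\le p$, and put $N=\max\{2,w,p,T\}$. Consider the following iteration on $z_1,\dots,z_T\in\{0,1\}^w$:*
$$
z_j\leftarrow\mathbf 1\{z_j+y_j>0\},\qquad y_j=\sum_{a=1}^p\sum_{m=1}^j(z_m^\top M_az_j)\,V_az_m.\tag{2}
$$
*There is a block of width $w+2$, with $p+1$ heads and $4w$ hidden units, with the following property. Started from $h_0=(0,1,\Lambda)$ and $h_j=(z_j,0,\Lambda)$, its first $w$ coordinates stay within $1/4$ of the iterates of (2) at all times. Head $a\le p$ has dimension at most $1+\max\{\operatorname{rank}M_a,\operatorname{rank}V_a\}$.*

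*If $p=2$ and no row is nonzero in both $V_1$ and $V_2$, then one head and $N^{O(1)}$ hidden units also suffice. In both versions, $\Lambda$ and all weights have magnitude $N^{O(1)}$, and $O(\log N)$ bits of precision suffice.*

*Proof.* No sublayer writes to the last two coordinates. Every weight that reads the last coordinate carries a factor $1/\Lambda$, so this coordinate supplies the constant $1$. Put $z_0=y_0=0$. We first treat exact Boolean inputs and ignore normalization.

**The attention sublayer.** Write $c^a_{jm}=z_m^\top M_az_j\in[0,N^2]$. Set $\eta=N^{-7}/16$ and $\omega=160N^4/\eta$. Head $a$ has
$$
\text{score }\ \eta c^a_{jm}+\mathbf 1\{m=0\}\ln\omega,\qquad\text{value }\ (\omega/\eta)V_az_m.
$$
The second term of the score is bilinear in the key's start flag and the query's constant. One further head has score $\mathbf 1\{m=0\}\ln\omega$ and value $-(\omega/\eta)\sum_aV_az_m$.

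Fix $a$ and $1\le m\le j$, and put $c=c^a_{jm}$. The total coefficient of $V_az_m$ in the output at $j$ is
$$
\kappa=\frac1\eta\left(\frac{\omega e^{\eta c}}{\omega+Z}-\frac{\omega}{\omega+j}\right),\qquad Z=\sum_{m'=1}^je^{\eta c^a_{jm'}}\le3N.
$$
The first fraction is within $9N/\omega$ of $e^{\eta c}$, and the second is within $N/\omega$ of $1$. Also $|e^{\eta c}-1-\eta c|\le\eta^2c^2$. Hence
$$|\kappa-c|\le\eta N^4+\frac{10N}{\eta\omega}=\frac1{8N^3}.$$
There are at most $N^2$ pairs $(a,m)$, and the entries of $V_az_m$ are at most $N$. So the output is within $1/8$ of the nonnegative integer vector $y_j$.

**The MLP sublayer.** Let $\phi(x)=2\,\mathrm{ReLU}(x-\frac14)-2\,\mathrm{ReLU}(x-\frac34)$. On each of the first $w$ coordinates, the MLP outputs $\phi(x)-x$. This takes four units, since $x=\mathrm{ReLU}(x)-\mathrm{ReLU}(-x)$. If $x$ is within $1/4$ of an integer $i\ge0$, then $\phi(x)=\mathbf 1\{i>0\}$.

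**Normalization and error control.** Take $\gamma=\Lambda/\sqrt{w+2}$. For $h=(x,f,\Lambda)$ with $f\in\{0,1\}$,
$$\mathrm{RMS}(h)=\sigma h,\qquad\sigma=\big(1+(\|x\|_2^2+f)/\Lambda^2\big)^{-1/2}.$$
Thus each sublayer reads $\sigma\cdot(x,f,1)$ through weights that do not depend on $\Lambda$.

The scores are bilinear with polynomially bounded coefficients, and softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. On inputs with entries in $[-2,2]$, attention is therefore $\beta$-Lipschitz in the maximum norm, for some $1\le\beta\le N^{O(1)}$ independent of $\Lambda$. Put $\delta=1/(32\beta)$ and $R=N^5+2$. Choose $\Lambda=N^{O(1)}$ so that $(1-\sigma)(R+1)\le\delta/2$ whenever $\|x\|_\infty\le R$.

Suppose every state is within $\delta$ of its Boolean iterate $z_j$. The attention inputs are then within $2\delta$ of their exact values. So the first $w$ coordinates $x'$ of the half-step state satisfy
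$$\|x'-(z_j+y_j)\|_\infty\le\tfrac18+2\beta\delta+\delta\le\tfrac7{32}.$$
Since $\|y_j\|_\infty\le N^5$, we have $\|x'\|_\infty\le R$. Moreover, $\phi(x')$ is exactly the next iterate $z_j'$. By positive homogeneity of ReLU, the MLP outputs $\sigma(z'_j-x')$. The new state is $z'_j+(1-\sigma)(x'-z'_j)$, which is within $\delta/2$ of $z_j'$. This closes the induction.

The induction tolerates a further error of $\delta/2$ in the first $w$ coordinates after each sublayer. All intermediate quantities are polynomially bounded, and all denominators are bounded away from zero. Hence $O(\log N)$ bits suffice.

**A single head.** Now set $\theta=1/(2N^4)$, $\eta=\theta/(64N^6)$, $\omega=144N^3/(\theta\eta)$ and $\varepsilon=\theta^2\eta$. Use one head with
$$
\text{score }\ \eta(c^1_{jm}+\theta c^2_{jm})+\mathbf 1\{m=0\}\ln\omega,\qquad\text{value }\ \theta\omega(V_1+V_2)z_m.
$$
Fix a coordinate. Let $\zeta$ be its entry in $z_j$, and let $v_m$ be its entry in $(V_1+V_2)z_m$. Define
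$$a_0=\sum_{m=1}^jv_m,\qquad a_1=\sum_{m=1}^jc^1_{jm}v_m,\qquad a_2=\sum_{m=1}^jc^2_{jm}v_m.$$
These are integers in $[0,N^4]$. On exact inputs, the estimates above show that the half-step state equals
$$\zeta+\theta a_0+\theta\eta a_1+\theta^2\eta a_2\tag{3}$$
up to an error of $\theta N^2(4\eta^2N^4+9N/\omega)=\varepsilon/8$.

Both $1/\theta$ and $1/\eta$ are integers larger than $N^4$. Thus (3) is a multiple of $\varepsilon$ in $[0,2)$, and its mixed-radix digits are $\zeta,a_0,a_1,a_2$. The required bit is $\mathbf 1\{\zeta+a_1>0\}$ if this row of $V_2$ vanishes, and $\mathbf 1\{\zeta+a_2>0\}$ otherwise.

Replace $\phi$ by a continuous piecewise linear function that equals the required bit within distance $\varepsilon/4$ of each value (3). It needs $O(1/\varepsilon)$ units and slopes of size $O(1/\varepsilon)$. The error analysis then applies with $\delta=\varepsilon/(32\beta)$. ∎

*Proof of Theorem 2.* Give each fact and the query one full register, initialized to that token's pair of sets.

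**The weights.** Let $A^*_{y,x}=1$ if $x$ reaches $y$ in $G$, and $0$ otherwise. With $z=(B,F)$, rule (1) is rule (2) for
$$
M_1=\begin{bmatrix}0&A^*\\0&0\end{bmatrix},\quad M_2=M_1^\top,\quad
V_1=\begin{bmatrix}0&0\\0&A^*\end{bmatrix},\quad V_2=\begin{bmatrix}A^{*\top}&0\\0&0\end{bmatrix}.
$$
Both versions of Lemma 2 apply, so it remains to analyze (1).

**No false positives.** The query register contains $s$ in its $B$ set. By Lemma 1, every vertex of its $F$ set is reachable from $s$.

**Every path is found.** A *chain of length $q$* is a sequence of positions $m_0,\dots,m_q$ such that $(F^0_{m_i})^+\cap B^0_{m_{i+1}}\ne\emptyset$ for all $i<q$. We claim that every chain of length $q<2^\ell$ satisfies:

(i) if $m_0$ is its largest position, then $F^0_{m_q}\subseteq F^\ell_{m_0}$;

(ii) if $m_q$ is its largest position, then $B^0_{m_0}\subseteq B^\ell_{m_q}$.

Both statements are trivial for $\ell=0$. Assume them for $\ell$. We prove (i) for $\ell+1$; statement (ii) follows by reversing all edges and exchanging $B$ with $F$.

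Put $g=2^\ell$. Since the sets only grow, we may assume $g\le q<2g$. Statement (i) for $m_0,\dots,m_{g-1}$ gives $F^0_{m_{g-1}}\subseteq F^\ell_{m_0}$.

Let $m_i$ be the largest of $m_g,\dots,m_q$. The chains $m_g,\dots,m_i$ and $m_i,\dots,m_q$ both have length less than $g$. Applying (ii) to the first and (i) to the second gives
$$B^0_{m_g}\subseteq B^\ell_{m_i},\qquad F^0_{m_q}\subseteq F^\ell_{m_i}.$$
The chain condition between $m_{g-1}$ and $m_g$ now shows that $(F^\ell_{m_0})^+$ meets $B^\ell_{m_i}$. Since $m_i\le m_0$, rule (1) adds $F^\ell_{m_i}$ to $F_{m_0}$. This proves the claim.

Suppose $s$ reaches $t$. Choose a path with $q\le k<2^L$ context edges. Let $m_1,\dots,m_q$ be facts asserting these edges, in path order, and let $m_0$ be the query. This is a chain whose largest position is $m_0$, and $t\in(F^0_{m_q})^+$. By (i), $F^0_{m_q}\subseteq F^L_{m_0}$.

In the first loop the query reads itself and obtains $\{s\}^+$. Every set that it acquires is closed under $X\mapsto X^+$. So $F^L_{m_0}$ is closed as well, and it contains $t$. ∎

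### A.3 Tripling at near-linear width

**Theorem 3 (Causal loops can triple the range).** *For all $n\ge4$ and $G$ there is a block of width $O(n\log n)$ that solves reachability from adjacency columns after*
$$\lceil\log_3k\rceil+O(\log\log n)$$
*loops, and after any larger number. Its head dimensions sum to $O(n\log^2n)$, it has $O(n\log n)$ hidden units, and it uses $O(\log n)$ bits of precision. The additional coordinates are initialized by a fixed positional embedding.*

We cut the prompt into rapidly shrinking segments. Spare registers in each segment carry out the tripling for the preceding one. All segments work concurrently, and each adds only six loops of delay.

*Proof.* **Segments.** Put $n_1=n$ and
$$n_{i+1}=\left\lceil\tfrac14n_i(n_i/n)^{1/4}\right\rceil,$$
stopping at the first $b$ with $n_b=1$. Set $n_{b+1}=0$.

For $i<b$ we have $n_{i+1}\le\lceil n_i/4\rceil\le n_i/2$. If $n_{i+1}\ge2$, rounding up at most doubles the value, so $n/n_{i+1}\ge2(n/n_i)^{5/4}$. Hence $b=O(\log\log n)$.

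Segment $i$ is $\mathcal V_i=\{n-n_i+1,\dots,n-n_{i+1}\}$, so $n_i/2\le|\mathcal V_i|\le n_i$. Its *front* is its first $\lceil|\mathcal V_i|/2\rceil$ positions, and its *back* is its last $\lceil|\mathcal V_i|/2\rceil$ positions.

**Registers.** Let $r=\lceil\log_3n\rceil+6b+1$. Keep the registers of Theorem 2. For each $x\in\mathcal V_i$, add the following registers, all initialized to $(\{x\},\{x\})$.

- A full *relay* $\bar x$. It lies at position $x$ if $x$ is in the back of $\mathcal V_i$, and at position $x+\lfloor|\mathcal V_i|/2\rfloor$ otherwise. Thus all relays lie in the back, at most two per token.
- *Copies* $(x,0),\dots,(x,r)$, with universe $\mathcal V_i$. For $i<b$, sort the copies of all vertices of $\mathcal V_i$ by their second index, and distribute them evenly, in that order, over the front of $\mathcal V_{i+1}$. For $i=b$, place them at position $n$.

This layout has two properties, for $x\in\mathcal V_i$.

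(P1) The relay $\bar x$ sees token $x$, and all relays and copies of vertices in earlier segments.

(P2) The copy $(x,\rho)$ sees $\bar y$ and $(y,\rho')$ for all $y\in\mathcal V_i$ and $\rho'<\rho$.

All registers follow (1). Lemma 1 rules out false positives.

**Size.** For $i<b$, the front of $\mathcal V_{i+1}$ has at least $n_{i+1}/4$ positions. So for every $i$, a token holds at most $C_i=O(r(n/n_i)^{1/4})$ copies with universe $\mathcal V_i$. Give every token three full slots and $C_i$ slots with universe $\mathcal V_i$ for each $i$. Unused slots start empty and stay empty. Since the $n_i$ decrease geometrically, summing over the slots of one token gives
$$
\sum_u|U_u|\le3n+O(r)\sum_in^{1/4}n_i^{3/4}=O(rn),
$$
$$
\sum_u\sqrt{|U_u|}\le3\sqrt n+O(r)\sum_in^{1/4}n_i^{1/4}=O(r\sqrt n).
$$
Rule (1) has the form (2), with two terms for each ordered pair $(u,v)$ of slots. Each matrix in these terms has one nonzero block, which is a submatrix of $A^*$ or $A^{*\top}$ indexed by $U_u$ and $U_v$. Its rank is at most $\sqrt{|U_u||U_v|}$. The ranks therefore sum to $O(r^2n)$. As $r=O(\log n)$, Lemma 2 gives the stated sizes.

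**One tripling step.** For $x,y\in\mathcal V_i$ and $\tau\le r$, call $(x,y)$ *ready at time $\tau$* if
$$y\in F^\tau_{(x,\rho)}\quad\text{and}\quad x\in B^\tau_{(y,\rho)}\qquad\text{for all }\tau\le\rho\le r.$$
A ready pair stays ready, and $(x,x)$ is always ready. For $\tau<r$,
$$(x,x'),\ (x',y'),\ (y',y)\text{ ready at }\tau\quad\Longrightarrow\quad(x,y)\text{ ready at }\tau+1.\tag{4}$$
To see this, let $\rho>\tau$ and use (P2). The copy $(x,\rho)$ has $x'\in F$. It sees $(y',\tau)$, which has $x'\in B$ and $y\in F$, so it gains $y$. The copy $(y,\rho)$ has $y'\in B$. It sees $(x',\tau)$, which has $y'\in F$ and $x\in B$, so it gains $x$.

**Walks and routes.** Write $x\Rightarrow y$ if $y\in(F_x^0)^+$, where $F^0_x$ is the adjacency column of $x$. A walk $x_0\Rightarrow\dots\Rightarrow x_m$ is an *$i$-walk* if $x_0,\dots,x_{m-1}\in\mathcal V_1\cup\dots\cup\mathcal V_i$.

An *$i$-route* from $x$ to $y$ at time $\tau$ is a sequence of at most three steps leading from $x$ to $y$. Each step must be a pair in $B_u^\tau\times F_u^\tau$, where $u$ is a relay or copy of a vertex in $\mathcal V_1\cup\dots\cup\mathcal V_i$.

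A full register that sees these registers follows the route at one step per loop. If it has $x\in F$ at time $\tau$, then it has $y\in F$ at time $\tau+3$. If it has $y\in B$ at time $\tau$, then it has $x\in B$ at time $\tau+3$.

*Claim.* Let $0\le i\le b$ and $0\le h\le\lceil\log_3n\rceil$. The endpoints of an $i$-walk of length $m\le3^h$ are joined by an $i$-route at time $h+6i+1$.

We use induction on $i$. A $0$-walk has length zero, so the empty route works. Let $i\ge1$ and put $c=6(i-1)+1$. Let $j_1<\dots<j_q$ be the indices $j<m$ with $x_j\in\mathcal V_i$. If there are none, the induction hypothesis applies. Otherwise put $j_{q+1}=m$ and $y_a=x_{j_a}$. For $a\le q$, put $g_a=\lceil\log_3(j_{a+1}-j_a)\rceil\le h$.

**Crossing earlier segments.** By (P1), the relay $\bar y_a$ has $x_{j_a+1}\in F$ at time $1$. The part of the walk from $x_{j_a+1}$ to $y_{a+1}$ is an $(i-1)$-walk of length at most $3^{g_a}$. It therefore has an $(i-1)$-route at time $g_a+c\ge1$, which $\bar y_a$ sees by (P1). Likewise, $\bar y_1$ can follow backward a route for the part from $x_0$ to $y_1$. Hence
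$$y_{a+1}\in F_{\bar y_a}^{\,g_a+c+3}\quad(1\le a\le q),\qquad x_0\in B_{\bar y_1}^{\,h+c+3}.\tag{5}$$
Let $a<q$. All copies of $y_a$ and $y_{a+1}$ see $\bar y_a$, which now has $y_a\in B$ and $y_{a+1}\in F$. One more loop gives
$$(y_a,y_{a+1})\text{ is ready at time }g_a+c+4.\tag{6}$$

**Merging links of unequal length.** For $a<q$, call $(y_a,y_{a+1})$ link $a$, and give it the midpoint $(j_a+j_{a+1})/2$. The links whose midpoints lie in an interval $J$ are consecutive. Their *span* is the pair formed by the start of the first and the end of the last.

We show by induction on $g\le h$ that if $J$ is half-open, has length $3^g$, and contains at least two midpoints, then the span is ready at time $g+c+6$. These times are at most $r$.

For $g=0$ there is nothing to prove, since distinct midpoints differ by at least $1$. Let $g\ge1$. Any link $a$ with midpoint in $J$ has a neighboring link with midpoint in $J$. Thus $(j_{a+1}-j_a)/2<3^g$, and so $g_a\le g+1$.

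Cut $J$ into three equal half-open parts. If a part contains exactly one midpoint, its span is ready at time $g+c+5$ by (6). If it contains several, the same holds by induction. Now apply (4), with a pair $(y,y)$ in place of each empty part. The span of $J$ is ready at time $g+c+6$, as required.

Taking $J=[0,3^h)$ shows that $(y_1,y_q)$ is ready at time $h+c+6$ if $q\ge3$. For $q=2$ this follows from (6), and for $q=1$ it is trivial. Together with (5), this gives the route $x_0,y_1,y_q,x_m$ through the registers $\bar y_1$, $(y_1,r)$ and $\bar y_q$. Since $h+c+6=h+6i+1$, the claim follows.

**Answering the query.** At time $1$ the query's $F$ set contains $\{s\}^+$, which handles paths with no context edge. For any other reachable $t$, choose a path with at most $k$ context edges. The tails of these edges, followed by $t$, form a $b$-walk of length at most $k$ that starts in $\{s\}^+$. The query sees all relays and copies, so it follows the route given by the claim. It contains $t$ by time $\lceil\log_3k\rceil+6b+4$. ∎

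### A.4 Exact capacity of nonnegative causal models

**Definition 2 (Nonnegative causal model).** Such a model has $L$ layers, $p$ heads per layer, and arbitrary width. It computes
$$
z_j^{\ell+1}=P_\ell\Big(z_j^\ell+\sum_{a=1}^p\sum_{m\le j}\big(z_m^{\ell\,\top}M_{\ell,a}z_j^\ell\big)V_{\ell,a}z_m^\ell\Big),
$$
where all matrices are entrywise nonnegative. The initial state of token $x$ is an affine function of its adjacency column, with nonnegative coefficients that may depend on $x$. The start token has a fixed nonnegative state, and the query has a nonnegative state depending on $s$. The answer to $(s,t)$ is yes when a nonnegative linear form, depending on $t$, is positive on the final query state.

Only the supports of the states matter. The definition therefore also covers ReLU attention, nonnegative ReLU MLPs, and positive rescalings such as RMSNorm. It includes the nonnegative model of [2] with a mask added.

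With $p=2$ and the matrices of Theorem 2, the supports follow (1). So $L$ layers suffice for all graphs with $D\le2^L-1$. This cannot be improved by even one step.

**Theorem 4 (Doubling is optimal).** *Let $L,p\ge1$, let $G$ be empty, and let $n\ge2(2Lp)^{5^{2^L}}$. Every nonnegative causal model with $L$ layers and $p$ heads errs on some directed graph with $n$ vertices and $D\le2^L$.*

An attention term multiplies a query, a key and a value, so it could combine three pieces of a path. We add background edges that activate the keys without helping to reach the target. Only two pieces then count.

*Proof.* **Layered inputs.** Put $\Delta=2^L$ and $\lambda=2Lp$. Split the vertices, in prompt order, into sets $X_\Delta,X_{\Delta-1},\dots,X_0$. Take $X_0=\{s\}$ and $|X_c|=\lambda^{5^c}$ for $1\le c<\Delta$. The bound on $n$ leaves $|X_\Delta|\ge\lambda^{5^\Delta}$. Tokens in $X_c$ have *level* $c$. The start token has level $\Delta$, and the query has level $0$.

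We use only edges from $X_{c-1}$ to $X_c$. Supports grow monotonically with the edge set. By causality, the support at a token of level $c$ depends only on edges with tails in $X_c\cup\dots\cup X_\Delta$.

A *path* will mean $P=(x_0,\dots,x_\Delta)$ with $x_c\in X_c$, identified with its edge set. It is *$\Gamma$-free* if no edge of the set $\Gamma$ ends at a vertex of $P$.

**The invariant.** We construct edge sets $\emptyset=\Gamma_0\subseteq\dots\subseteq\Gamma_L$ with the following property.

$(*)$ Suppose $P$ is $\Gamma_\ell$-free and a coordinate of $z_j^\ell$ is positive on input $P$. Then it is positive on input $\Gamma_\ell\cup S$ for some $S\subseteq P$ with $|S|\le2^\ell$. If $j$ is the query, we can take $|S|\le2^\ell-1$.

For $\ell=0$ this holds because each column contains at most one edge of $P$, and the query contains none.

**One layer.** A *gate* is a triple $(a,j,m)$ with $m\le j$. It is *open* if $z_m^{\ell\,\top}M_{\ell,a}z_j^\ell>0$. Consider each gate together with each prefix $\pi=(x_0,\dots,x_c)$, where $c$ is the level of $m$. If some $\Gamma_\ell$-free path extends $\pi$ and opens the gate when given as input, fix one such path as the *witness*. Form $\Gamma_{\ell+1}$ by adding to $\Gamma_\ell$ the edges of every witness that come after its prefix.

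Let $P$ be $\Gamma_{\ell+1}$-free, and hence $\Gamma_\ell$-free. Suppose a coordinate of $z_j^{\ell+1}$ is positive on $P$. If the residual term makes it positive, apply $(*)$ at time $\ell$. Otherwise it is positive because of an open gate $(a,j,m)$ and a positive value coordinate of $z_m^\ell$. By $(*)$, this value coordinate is positive on $\Gamma_\ell\cup S_1$ for some $S_1\subseteq P$ with $|S_1|\le2^\ell$.

Let $\pi$ be the prefix of $P$ up to the level of $m$. The path $P$ shows that this gate and prefix have a witness $P'$. On input $P'$, some positive entry of $M_{\ell,a}$ pairs a positive coordinate of $z_m^\ell$ with a positive coordinate of $z_j^\ell$.

- The coordinate of $z_m^\ell$ depends only on the edges of $P'$ after $\pi$. It is therefore positive on $\Gamma_{\ell+1}$.
- By $(*)$, the coordinate of $z_j^\ell$ is positive on $\Gamma_\ell\cup S'$ for some $S'\subseteq P'$. Here $|S'|\le2^\ell$, and $|S'|\le2^\ell-1$ if $j$ is the query.

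Put $S_2=S'\cap\pi\subseteq P$. The other edges of $S'$ lie in $\Gamma_{\ell+1}$, so the gate is open on $\Gamma_{\ell+1}\cup S_2$. Taking $S=S_1\cup S_2$ proves $(*)$ at time $\ell+1$.

**A free path survives.** Fix $c\ge1$ and let $Y=\prod_{i<c}|X_i|=\lambda^{(5^c-5)/4}$. A witness adds at most one edge ending in $X_c$, and only if both tokens of its gate have level below $c$. There are at most $2Y$ such tokens, and at most $Y$ prefixes for each gate. So the number of edges of $\Gamma_L$ that end in $X_c$ is at most
$$Lp(2Y)^2Y=2\lambda Y^3\le\lambda^{2+3(5^c-5)/4}<|X_c|.$$
Hence there is a $\Gamma_L$-free path $P$. Let $t$ be its last vertex.

**The error.** If the model answers no to $(s,t)$ on $P$, it errs. Otherwise, by $(*)$, it answers yes on $\Gamma_L\cup S$ for some $S\subseteq P$ with $|S|<\Delta$. In this graph, only edges of $S$ enter vertices of $P$. Tracing backward from $t$, any path from $s$ would have to use all $\Delta$ edges of $P$. So $t$ is unreachable, and the model errs. Both graphs are layered, so both have $D\le2^L$. ∎

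The mask is responsible for this bound. Without it, each adjacency column can serve as all of its own copies in (4), and every pair $x\Rightarrow y$ is ready at time $1$. The same two-head rule then succeeds after $\lceil\log_3k\rceil+2$ layers.

### A.5 Scope and computational cost

On adjacency columns, the three-head block of Theorem 2 uses $O(n^2)$ parameters and $O(n^3)$ operations per loop, as the construction of [1] does. The one-head version needs a larger MLP. Theorem 3 uses a growing number of narrow heads, and it matches the unmasked leading constant without improving on it.

The constructions use polynomially large weights and do not treat rotary embeddings. They concern expressivity and make no claim about training.

Theorem 4 assumes nonnegative weights, a number of vertices doubly exponential in $D$, and the convention of [1] that $t$ enters only at the readout. It does not apply to general softmax transformers.

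**Other input formats.** In Theorem 2 the same weights accept any mixture of edges, adjacency columns and complete bipartite facts, in any order. A query token is itself a fact that asserts only a self-loop. Queries may therefore be inserted anywhere, and each is answered for the facts that precede it. Appending all $n$ queries yields the entire transitive closure in the same number of loops.
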